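# Identifying a Vector Reward from One Optimal Policy under Expected Power-Mean Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy usually says little about its reward: almost every scalar reward shares its optimal policy with an open set of other rewards. This paper shows that the situation can reverse for an agent that maximizes the expected welfare of a vector return.

The setting is a finite communicating Markov decision process of diameter $D$, with distinguishable actions and enough transitions to carry $k$ independent objectives. Returns are positive, and welfare is a weighted power mean of exponent $p<1$, applied before expectation. We assume that $k\ge4$, or that $k=3$ and $p\ne0$, and that the effective horizon is at least $(2D+2)(2k+1)$.

For almost every reward, one of two alternatives holds. Either the optimal policies eventually become stationary and the reward is not identifiable, or they never become stationary. In the second case any one optimal policy, given at all feasible histories, determines every objective up to relabelling, positive scaling and potential shaping. It also determines the exponent and the correspondingly rescaled weights. Uniqueness holds among specifications with at most $k$ objectives that give distinct deterministic stationary policies distinct vector values. The second case occurs on a nonempty open set of rewards.

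Suppose further that every action can produce every transition available at its state. In the second case, and on compact families of such $k$-objective proxies, the regret of a proxy's *optimal* policy is then bounded above by a closed-form reward distance and below by an explicit power of it, up to constants. Polynomially many demonstrations in $1/\varepsilon$ determine the specification to distance $\varepsilon$.

## 1 Introduction

### 1.1 The problem

Panda and Skalse [2026] ask which vector rewards represent the same behavior once a decision semantics is fixed, and which distance between them controls an operational loss. They study scalarized expected returns (SER), where a utility is applied to the mean return. They leave open expected scalarized returns (ESR), where the agent maximizes

$$\mathbb E\Big[u\Big(\sum_{t\ge0}\gamma^tR(e_t)\Big)\Big], \tag{1}$$

and they leave open how a reward distance could be bounded from data (their Open Problems 18.7 and 18.5).

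In their work, as in scalar STARC, the exact quotients and metric zero sets concern comparisons between *all* policies. An observer of an optimizing agent sees one policy, and someone who deploys a proxy suffers the regret of one policy. This suggests a more demanding question:

> *Can one optimal policy, in one environment, determine the reward?*

### 1.2 Main answer

Under ESR with several objectives, it can.

A welfare maximizer favors the objectives that have so far done badly. At late times it therefore acts as a linear agent whose weights depend on its accrued return, and its action changes when that return crosses a curved hypersurface. If the horizon is long enough, histories approach this hypersurface from both sides, so the policy reveals it exactly. For power means the hypersurface is rigid: it determines the linear coordinates in which it was defined. Those coordinates are the objectives.

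### 1.3 Positive results

Results 1–4 assume the conditions (H1) and (H2) of section 3.3 on the horizon and on $(k,p)$.

1. A regular, contested specification shares an optimal policy with a tie-free specification having at most as many objectives exactly when the two are equivalent (theorem 7.1).
2. If regular rewards exist, then for almost every reward identification holds exactly when the optimal policies are not eventually stationary (theorem 7.3). This happens on a nonempty open set (proposition 7.4).
3. In fully supported environments, for a regular contested truth and a compact family of tie-free proxies, optimal-policy regret lies between $c\,d^{2+\kappa}$ and $C\,d$. Here $d$ is a closed-form pseudometric and $\kappa$ is explicit (theorem 8.3).
4. In the same setting, $O(\varepsilon^{-\kappa}\log(1/\varepsilon))$ demonstrations give distance $\varepsilon$ (corollary 8.4).
5. Under (H1), rewards for Nash welfare with two or three objectives are also identified, if the welfare function is known and at least three local policies occur (proposition 7.5).

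### 1.4 Negative results

Identification fails for one objective, for linear welfare, for SER, and for almost every reward when the discount is small. It can also fail for maximin. Section 9 gives the arguments.

### 1.5 Theorem dependencies

Lemma 4.1 fills an open set with trajectory returns, and lemma 5.1 linearizes late decisions. With lemma 5.3, they force two specifications with a common optimal policy to share a switching surface. Proposition 6.3 shows that this implies equivalence. Lemma 8.1 is the quantitative form of that proposition and gives the regret bound.

## 2 Related Work and the Novelty Boundary

### 2.1 Reward identifiability

The scalar rewards that make a policy optimal form a polyhedral cone [Ng and Russell, 2000]. This ambiguity is much larger than potential shaping [Ng et al., 1999]; Skalse et al. [2023] compare the ambiguities of several data sources. Standard remedies use additional environments [Amin and Singh, 2016], or an entropy-regularized expert observed under two discounts or dynamics [Cao et al., 2021]. Drago et al. [2026] study identification of vector rewards from noisy comparisons.

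The closest work is Lazzati and Metelli [2025], who model an expert as a history-dependent expected-utility maximizer. They take a known scalar reward and a finite horizon, and show that one environment identifies the utility only partially. They single out joint recovery of reward and utility as the hardest version of the problem. The present paper obtains joint recovery for a parametric family of utilities in a discounted, multi-objective setting.

### 2.2 Reward distances

EPIC [Gleave et al., 2021] and STARC [Skalse et al., 2024] canonicalize and normalize rewards before measuring distance. STARC bounds regret from both sides when regret ranges over all policy pairs. The distance in section 8 follows this pattern and adapts STARC's value-adjusted levelling.

### 2.3 Borrowed ideas

Expected Nash welfare was studied as a reinforcement-learning objective by Fan et al. [2023]. Late-time linearization underlies the ultimate stationarity of scalar risk-sensitive control [Jaquette, 1976; Bäuerle et al., 2026]. Filling a convex set with discounted deterministic sequences comes from repeated games [Sorin, 1986; Fudenberg and Maskin, 1991]. Threshold decisions over a continuous covariate are a classical source of identification in econometrics [Manski, 1985]; here the accrued return supplies the covariate. Lemma 6.2 is a local analogue, for negative real exponents, of the classical description of the linear automorphisms of Fermat hypersurfaces (see Kontogeorgis [2002]).

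### 2.4 What is claimed

To my knowledge, the identification theorem, the dichotomy and the lower bound on optimal-policy regret are new. The proofs use only standard dynamic programming and elementary real and complex analysis. No experiments are reported.

## 3 Mathematical Setting

### 3.1 Environment

Fix a finite state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, an initial state $s_0$ and a discount $0<\gamma<1$. Each state $s$ has a finite set $E_s$ of *outcomes*, and $E$ is their disjoint union. An outcome $e\in E_s$ leads from $e^-=s$ to a state $e^+$.

Action $a$ draws an outcome from $\tau(\cdot\mid s,a)$, and every outcome is possible under some action. An ordinary MDP is the case in which outcomes are the feasible triples $(s,a,s')$.

The environment is *communicating*: any state can be reached from any other by a path of at most $D$ outcomes. It is *fully supported* if $\tau(e\mid s,a)>0$ for all $s$, $a$ and $e\in E_s$. This holds, for example, if the chosen action is occasionally replaced by a random one and outcomes record the executed action. Full support is used only in section 8.

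### 3.2 Policy and return semantics

A *history* is a finite path from $s_0$, and a *trajectory* is an infinite one. A policy maps histories to action distributions. The letters $\pi,\rho$ are reserved for deterministic stationary policies. A policy is *eventually stationary* if it follows one stationary policy at all sufficiently long histories.

A path $f=(e_0,e_1,\dots)$ has occupancy $x_f=\sum_t\gamma^t\mathbf 1_{e_t}\in\mathbb R^E$. For a reward $R=(R_1,\dots,R_k)$ with $R_i\in\mathbb R^E$, put $\ell_i(x)=R_i\cdot x$. The return of a trajectory $\xi$ is $\ell(x_\xi)\in\mathbb R^k$.

A *specification* is a triple $\sigma=(R,w,p)$. All trajectory returns must lie in $(0,\infty)^k$, the weights $w_i$ are positive and sum to one, and $p<1$. Its utility is

$$U_\sigma(\xi)=u(\ell(x_\xi)),\qquad u(z)=\Big(\sum_iw_iz_i^p\Big)^{1/p}. \tag{2}$$

At $p=0$ this means the weighted Nash welfare $\prod_iz_i^{w_i}$. Write $q=p-1<0$. Primes denote the corresponding objects of a second specification $\sigma'$.

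Let $V_\sigma(h)$ be the optimal expected utility after a history $h$ ending at $s$. The *gap* of action $a$ is

$$\Delta_\sigma(h,a)=V_\sigma(h)-\sum_e\tau(e\mid s,a)V_\sigma(he)\ge0 .$$

A policy is *optimal* if at every history it uses only actions of gap zero. Since $V_\sigma(h_t)\to U_\sigma(\xi)$ uniformly along trajectories, telescoping gives, for every policy $\varphi$,

$$\operatorname{Reg}_\sigma(\varphi):=V_\sigma(\varnothing)-\mathbb E_\varphi U_\sigma=\mathbb E_\varphi\sum_t\Delta_\sigma(h_t,a_t). \tag{3}$$

Under full support, optimality is therefore the same as maximizing (1).

For a scalar reward $r$ we use the usual advantages $A_r^\pi=Q_r^\pi-V_r^\pi$ and gaps $\delta_r=V_r^*-Q_r^*$. A policy $\pi$ is optimal for $r$ if and only if $A_r^\pi\le0$, or equivalently $\delta_r(s,\pi(s))=0$ for all $s$. It is uniquely optimal if and only if $A_r^\pi(s,a)<0$ whenever $a\ne\pi(s)$.

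### 3.3 Equivalence and standing conditions

**Definition 3.1 (Equivalence).** Write $\sigma'\cong\sigma$ if the two have the same number of objectives, $p'=p$, and after relabelling

$$R_i'(e)=c_iR_i(e)+\gamma\Phi_i(e^+)-\Phi_i(e^-),\qquad w_i'c_i^p=\lambda w_i \tag{4}$$

for some $c_i,\lambda>0$ and potentials with $\Phi_i(s_0)=0$.

In that case $\ell_i'=c_i\ell_i$ on trajectories, so $U_{\sigma'}$ is a positive multiple of $U_\sigma$.

**Definition 3.2 (Regular and tie-free rewards).** A reward is *regular* if

- (R1) no nontrivial linear combination of its objectives has the same return on all trajectories, and
- (R2) $A^\pi_{R_i}(s,a)\ne0$ for all $i,\pi,s$ and $a\ne\pi(s)$.

It is *tie-free* if distinct deterministic stationary policies have distinct vector value functions.

Regular rewards are tie-free. Some such restriction on proxies is unavoidable, because a constant reward makes every policy optimal.

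Where $\ell(x)>0$, define the *local scalar reward*

$$r_x=\sum_iw_i\ell_i(x)^qR_i,\qquad r_\xi=r_{x_\xi}. \tag{5}$$

**Definition 3.3 (Contested and settled specifications).** A specification is *contested* if no single $\pi$ is optimal for every $r_\xi$. It is *settled* if some $\pi$ is uniquely optimal for every $r_\xi$.

The two standing conditions are:

- **(H1)** $\gamma^{2D+2}\ge 2k/(2k+1)$.
- **(H2)** $k\ge4$, or $k=3$ and $p\ne0$.

By Bernoulli's inequality, (H1) holds when $1/(1-\gamma)\ge(2D+2)(2k+1)$.

## 4 Trajectory Occupancy Geometry

### 4.1 Flow spaces

Occupancies of infinite paths from $s$ lie in the affine space

$$X_s=\Big\{x:\ \sum_{e^-=v}x(e)-\gamma\sum_{e^+=v}x(e)=\mathbf 1[v=s]\ \text{ for all }v\in\mathcal S\Big\}.$$

By linear algebra, a scalar reward is constant on $X_s$ exactly when it is a *potential reward* $\Phi(e^-)-\gamma\Phi(e^+)$. The constant is then $\Phi(s)$. Under every policy, such a reward has value function $\Phi$ and zero advantages. Hence $\Phi$ is unique and $\dim X_s=|E|-|\mathcal S|$. Constant rewards are potential rewards.

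Put $X=X_{s_0}$ and $\mathcal X=\operatorname{span}X$. Two scalar rewards agree on $\mathcal X$ exactly when they differ by a potential reward with $\Phi(s_0)=0$.

### 4.2 A filled region

**Lemma 4.1 (Realization).** *There is a nonempty, connected, relatively open set $\Omega\subseteq X$ with the following properties.*

1. *It lies in the convex hull of the trajectory occupancies, and its closure contains all of them.*
2. *Suppose $\gamma^{2D+2}\ge m/(m+1)$. For every linear $T:\mathbb R^E\to\mathbb R^m$ and every $x\in\Omega$, some trajectory $\xi$ has $Tx_\xi=Tx$.*

*Proof.* Call a closed path *short* if its length is between $1$ and $2D+2$. Repeating a closed path $c$ forever gives the occupancy $x_{c^\infty}=x_c/(1-\gamma^{|c|})$. Let $Z_s$ be the convex hull of these points over short closed paths at $s$. For $e\in E_s$, define $Z_e$ in the same way using only those that begin with $e$.

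*The set $Z_e$ affinely spans $X_s$.* Let $r$ be constant on $Z_e$. After subtracting a constant reward, $r\cdot x_c=0$ for every short $c$ beginning with $e$.

For a state $v$, choose a path $f$ from $s$ to $v$ that begins with $e$ and has length at most $D+1$. Every path $g$ from $v$ to $s$ of length at most $D+1$ then satisfies

$$r\cdot x_g=-\gamma^{-|f|}\,r\cdot x_f=:\Phi(v).$$

Take $g$ to be any outcome $e'\in E_v$ followed by a shortest path to $s$. This gives $\Phi(v)=r(e')+\gamma\Phi(e'^+)$. So $r$ is a potential reward and is constant on $X_s$.

*Construction.* For a history $h$ ending at $s$, put $\Omega_h=x_h+\gamma^{|h|}\operatorname{relint}Z_s$. This set is convex and relatively open in $X$. Let $\Omega=\bigcup_h\Omega_h$.

Since $(eg)^\infty=e(ge)^\infty$, we have $Z_e\subseteq Z_s\cap(\mathbf 1_e+\gamma Z_{e^+})$. All three sets are full-dimensional in $X_s$, so $\Omega_h$ meets $\Omega_{he}$. Hence $\Omega$ is connected. Each $\Omega_h$ lies within $O(\gamma^{|h|})$ of the occupancy of every trajectory extending $h$, and within the convex hull of those occupancies. This proves part 1.

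*Realization.* Let $y\in TZ_s$. By Carathéodory's theorem, $y$ is a convex combination of $m+1$ points $Tx_{c^\infty}$. One coefficient is at least $1/(m+1)\ge1-\gamma^{|c|}$. For that $c$,

$$y=Tx_c+\gamma^{|c|}y'\quad\text{with }y'\in TZ_s .$$

Iterating produces an infinite path from $s$ whose occupancy has image $y$. Prefixing $h$ proves part 2. □

The proof also shows that trajectory occupancies affinely span $X$. So (R1) says that $\ell_1,\dots,\ell_k$ and the constant function are linearly independent on $X$.

Let $\Omega^+=\{tx:t>0,\ x\in\Omega\}$. This set is open and connected in $\mathcal X$, and the return forms of every specification are positive on it. Rescaling $x$ multiplies $r_x$ by a positive number.

## 5 Late Decisions and Switching Surfaces

### 5.1 Linearization

**Lemma 5.1 (Late gaps).** *Let $h$ have length $t$, end at $s$, and share its first $n$ outcomes with a trajectory $\xi$. Then*

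$$\big|\Delta_\sigma(h,a)-\gamma^t\,U_\sigma(\xi)^{1-p}\,\delta_{r_\xi}(s,a)\big|\le C\gamma^{2n}. \tag{6}$$

*The constant is uniform over compact sets of specifications.*

*Proof.* Put $z=\ell(x_\xi)$. We have $\partial_iu(z)=u(z)^{1-p}w_iz_i^q$. Every continuation $\zeta$ of $h$ has total return within $O(\gamma^n)$ of $z$. Taylor's theorem on the compact convex hull of the returns gives

$$U_\sigma(h\zeta)=K(h,\xi)+\gamma^tu(z)^{1-p}\,r_\xi\cdot x_\zeta+O(\gamma^{2n}),$$

where $K$ does not depend on $\zeta$. Maximize the expectation over continuations, once freely and once with first action $a$, and subtract. □

Write $h_n(\xi,s)$ for the first $n$ outcomes of $\xi$ followed by a shortest path to $s$. Its length is at most $n+D$.

**Corollary 5.2 (Local agreement).** *If $\sigma$ and $\sigma'$ have a common optimal policy, then for every $\xi$ some $\pi$ is optimal for both $r_\xi$ and $r'_\xi$. A contested specification has no eventually stationary optimal policy.*

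*Proof.* Suppose $a$ is $\sigma$-optimal at $h_n(\xi,s)$ for infinitely many $n$. Dividing (6) by $\gamma^t$ shows that $\delta_{r_\xi}(s,a)=0$.

For the first claim, let $\pi(s)$ be an action that the common policy uses at infinitely many $h_n(\xi,s)$. For the second, an eventually stationary optimal policy would allow one such choice of $\pi$ for all $\xi$. □

### 5.2 Existence of a switch

Suppose $R$ is regular. Complete $\ell_1,\dots,\ell_k$ to linear coordinates on $\mathcal X$, and replace each $\ell_i$ by $\omega_i=\ell_i^q$. In these coordinates $\Omega^+$ is still open and connected. For $a\ne\pi(s)$, the function

$$x\mapsto A^\pi_{r_x}(s,a)=\sum_iw_iA^\pi_{R_i}(s,a)\,\omega_i \tag{7}$$

is linear, and all $k$ of its coefficients are nonzero. Call its zero set a *tie hyperplane*.

**Lemma 5.3 (Switch).** *Let $\sigma$ be regular and contested. There are policies $\pi\ne\rho$ and an open coordinate ball $B$ with the following properties.*

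1. *The closure of $B$ lies in $\Omega^+$ and meets exactly one tie hyperplane, which passes through the center. Let $W$ be its intersection with $B$.*
2. *On one side of $W$, $\pi$ is uniquely optimal for $r_x$. On the other side, $\rho$ is.*
3. *If $\rho(s)\ne\pi(s)$, then $W$ is the zero set in $B$ of $A^\pi_{r_x}(s,\rho(s))$.*

*Proof.* Off the finitely many tie hyperplanes, the optimal policy is unique and locally constant. It is not constant. Otherwise continuity and lemma 4.1 would make it optimal for every $r_\xi$.

Delete the pairwise intersections of distinct tie hyperplanes. They have codimension two, so the remaining set is connected. At some remaining point, the optimal policies on the two sides of a tie hyperplane must therefore differ. Take a small ball around that point.

Both policies are optimal on $W$, so $A^\pi_{r_x}(s,\rho(s))$ vanishes there. This gives part 3. □

We call $(\pi,\rho,W)$ a *switch*. In return coordinates, $W$ has the equation $\sum_i\alpha_i\ell_i^q=0$ with every $\alpha_i\ne0$.

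## 6 Rigidity of Switching Surfaces

### 6.1 Powers on a hyperplane

**Lemma 6.1 (Independence).** *Let $n\ge3$, let $\alpha_1,\dots,\alpha_n$ be nonzero, and let $\nu\notin\{0,1\}$. Consider a nonempty open piece of the real or complex hyperplane $\sum_i\alpha_i\omega_i=0$ on which no coordinate vanishes. On it, any branches of $\omega_1^\nu,\dots,\omega_n^\nu$ are linearly independent.*

*Proof.* Use $\omega_1,\dots,\omega_{n-1}$ as coordinates, and apply $\partial_1\partial_2$ to a relation $\sum_ic_i\omega_i^\nu=0$. Only the last term survives, and it is a nonzero multiple of $c_n\nu(\nu-1)\omega_n^{\nu-2}$. So $c_n=0$. The other coefficients vanish by symmetry. □

### 6.2 A chart at infinity

Put $\theta=1/q<0$, so that $y_i=\omega_i^\theta$ are the return coordinates. Let $H^\circ$ be the complex hyperplane $\sum_{i\le k}\alpha_i\omega_i=0$ with its intersections with the coordinate hyperplanes removed. It is connected, and the $y_i$ are holomorphic on its universal cover.

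Use the coordinates $(\omega_1,\eta)$, where $\eta=(\omega_2,\dots,\omega_{k-1})$. Since $k\ge3$, there is a small polydisc $P$ centered at some $(0,\eta^*)$ on which $\omega_2,\dots,\omega_k$ do not vanish. Lift the simply connected set $P^+=P\cap\{\operatorname{Re}\omega_1>0\}$ to the cover. There $\tilde y=(y_2,\dots,y_k)$ extends holomorphically to $P$, whereas $|y_1|=|\omega_1|^\theta\to\infty$ as $\omega_1\to0$.

**Lemma 6.2 (Linear rigidity).** *Let $q,q'<0$, and let $k\ge4$, or $k=3$ and $q\ne-1$. Let all $\alpha_i,\beta_j$ be nonzero, and let $M\in GL_k(\mathbb R)$. Suppose that on a nonempty open piece of $\{y>0:\sum_i\alpha_iy_i^q=0\}$ we have $My>0$ and*

$$\sum_j\beta_j(My)_j^{q'}=0. \tag{8}$$

*Then $M$ has exactly one nonzero entry in each row and each column.*

*Proof.* The functions $(My)_j$ are holomorphic on the cover and not identically zero. The complement of their zero sets is therefore connected. By analytic continuation, (8) holds near every point of that complement, for suitable branches.

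By symmetry it suffices to show that column 1 has exactly one nonzero entry. Write $(My)_j=M_{j1}y_1+L_j(\tilde y)$, and let $I=\{j:M_{j1}=0\}$. The forms $L_j$ with $j\in I$ are linearly independent. We must show that $|I|=k-1$. The terms of (8) with $j\notin I$ tend to zero as $\omega_1\to0$.

*Case 1: $I\ne\varnothing$ and $k=3$.* If $I=\{j\}$, then (8) forces $|L_j|^{q'}\to0$ as $\omega_1\to0$ through points where $L_j\ne0$. This is impossible, because $L_j$ is bounded and $q'<0$. So $|I|=2$.

*Case 2: $I\ne\varnothing$ and $k\ge4$.* By lemma 6.1 with $n=k-1$, no $L_j$ with $j\in I$ vanishes identically on $\{\omega_1=0\}$. Move $\eta^*$ slightly and shrink $P$ so that none vanishes on $P$. Letting $\omega_1\to0$ in (8) gives

$$\sum_{j\in I}\beta_jL_j(\tilde y)^{q'}=0\quad\text{on an open piece of}\quad\sum_{i\ge2}\alpha_iy_i^q=0 .$$

The differential of the first expression with respect to $\tilde y$ is a nonzero combination of the $L_j$ with $j\in I$. It must be proportional to the normal $(\alpha_i\omega_i^{1-\theta})_{i\ge2}$. By lemma 6.1, these normals span $\mathbb C^{k-1}$. So $|I|=k-1$.

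*Case 3: $I=\varnothing$.* Put $\lambda_j=L_j/M_{j1}$, and shrink $P$. Dividing (8) by $y_1^{q'}$ gives, on $P^+$,

$$\sum_jb_j\big(1+\lambda_j(\tilde y)/y_1\big)^{q'}=0,$$

with nonzero constants $b_j$ and principal branches. Letting $\omega_1\to0$ shows that $\sum_jb_j=0$. The form $\Lambda=\sum_jb_j\lambda_j$ is nonzero, since otherwise the rows of $M$ would be dependent. Expanding to second order gives

$$\Lambda(\tilde y)+\frac{q'-1}{2y_1}\sum_jb_j\lambda_j(\tilde y)^2=O(|y_1|^{-2}). \tag{9}$$

Thus $\Lambda(\tilde y)=0$ on $\{\omega_1=0\}$. For $k\ge4$ this contradicts lemma 6.1.

For $k=3$, fix $\omega_2$, and let $v$ be the value of $\tilde y$ at $\omega_1=0$. Since $\Lambda(v)=0$ and $v$ has nonzero entries, both coefficients of $\Lambda$ are nonzero. The coordinate $y_3$ has nonzero derivative in $\omega_1$, so $|\Lambda(\tilde y)|\asymp|\omega_1|$.

Put $t_j=\lambda_j(v)$. We know that $\sum b_j=\sum b_jt_j=0$. If also $\sum b_jt_j^2=0$, a Vandermonde argument makes all three $t_j$ equal to some $t$. Then $M(-t,v)^\top=0$, which is impossible.

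Hence the second term of (9) has size $\asymp|\omega_1|^{-\theta}$. This forces $\theta=-1$, which was excluded. So case 3 cannot occur. □

### 6.3 A switch determines the specification

For a switch $(\pi,\rho,W)$ of $\sigma$ and another specification $\sigma'$, define

$$F_s^{\sigma'}(x)=A^\pi_{r_x'}(s,\rho(s))=\sum_jw_j'A^\pi_{R_j'}(s,\rho(s))\,\ell_j'(x)^{q'}. \tag{10}$$

**Proposition 6.3 (Switch rigidity).** *Let $\sigma$ be regular and satisfy (H2). Let $\sigma'$ be tie-free with at most $k$ objectives. If every $F_s^{\sigma'}$ vanishes on a nonempty open piece of $W$, then $\sigma'\cong\sigma$.*

*Proof.* If all the advantages in (10) were zero, $\pi$ and $\rho$ would have the same $R'$-values. So there is a state $s$, necessarily with $\rho(s)\ne\pi(s)$, at which one of them is nonzero. Write

$$F=F_s^\sigma=\sum_i\alpha_i\ell_i^q,\qquad F'=F_s^{\sigma'}=\sum_j\beta_j\ell_j'^{\,q'} .$$

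*Step 1: $F'$ vanishes on no open set.* If $\ell_j'=c\,\ell_i'$ on $\mathcal X$, then $c>0$ and $R'_j-cR'_i$ is a potential reward. So $\beta_j$ and $\beta_i$ have the same sign. Merging proportional forms therefore leaves a sum with some nonzero coefficient.

Restrict this sum to a generic line $x+tv$ through the open set. The ratios $\kappa_j=\ell_j'(v)/\ell_j'(x)$ of the remaining forms are distinct. The $n$th Taylor coefficient is $\binom{q'}{n}\sum_j\tilde\beta_j\kappa_j^n$, where the $\tilde\beta_j$ are not all zero. Since $q'<0$, the binomial coefficients are nonzero. By Vandermonde, the Taylor coefficients cannot all vanish.

*Step 2: the objectives have the same span.* Let $v\in\mathcal X$ be annihilated by every $\ell_j'$ with $\beta_j\ne0$. Then $F'$ also vanishes on small translates of the piece of $W$ along $v$. By step 1, $v$ is tangent to that piece at every point. Thus

$$\sum_i\alpha_i\ell_i(v)\,\omega_i^{1-\theta}=0$$

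on it, and lemma 6.1 gives $\ell(v)=0$.

So the $k$ independent forms $\ell_i$ lie in the span of those $\ell_j'$ with $\beta_j\ne0$. Consequently $\sigma'$ has exactly $k$ objectives, every $\beta_j$ is nonzero, and $\ell'=M\ell$ with $M$ invertible.

*Step 3: objectives, exponent and weights agree.* By lemma 6.2, after relabelling, $\ell_i'=c_i\ell_i$ with $c_i>0$. This is the first part of (4).

Now $\sum_i\beta_ic_i^{q'}\omega_i^{q'/q}=0$ on a piece of the hyperplane. Lemma 6.1 forces $q'=q$, and then $\beta_ic_i^q=\lambda\alpha_i$ for some $\lambda$. Writing $A_i=A^\pi_{R_i}(s,\rho(s))\ne0$, we have $\alpha_i=w_iA_i$ and $\beta_i=w_i'c_iA_i$. Hence $w_i'c_i^p=\lambda w_i$. □

## 7 Exact Identification

### 7.1 The identification theorem

**Theorem 7.1 (One policy determines the specification).** *Assume (H1) and (H2), and let $\sigma$ be regular and contested. Let $\sigma'$ be any tie-free specification with at most $k$ objectives, with arbitrary weights and exponent $p'<1$. The following are equivalent:*

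1. *some policy is optimal for both $\sigma$ and $\sigma'$;*
2. *$\sigma'\cong\sigma$;*
3. *$U_{\sigma'}$ is a positive multiple of $U_\sigma$ on all trajectories;*
4. *$\sigma$ and $\sigma'$ have the same optimal policies.*

*Proof.* The implications $2\Rightarrow3\Rightarrow4\Rightarrow1$ are immediate. Assume 1, and take a switch from lemma 5.3.

Let $x\in B\setminus W$. Apply lemma 4.1 to the map $(\ell,\ell')$, which has at most $2k$ coordinates. It gives a trajectory $\xi$ for which $r_\xi$ and $r_\xi'$ are positive multiples of $r_x$ and $r_x'$. By corollary 5.2, the unique optimal policy of $r_x$ is optimal for $r_x'$.

Approaching $W$ from each side shows that both $\pi$ and $\rho$ are optimal for $r_x'$ when $x\in W$. Hence every $F_s^{\sigma'}$ vanishes on $W$, and proposition 6.3 gives 2. □

The identified class is finer than the Pareto quotient of Panda and Skalse. By (4), the two rewards have the same projected objective rays, so their Pareto-STARC distance is zero whenever it is defined. Condition 3 does not involve $\tau$, so the recovered specification also ranks all policies correctly under any other transition probabilities on the same outcomes.

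### 7.2 The dichotomy

Fix $w$ and $p$. Let $\mathcal R\subseteq\mathbb R^E$ be a linear space that contains the constants, and suppose that $\mathcal R^k$ contains a regular reward. Nonregular rewards then form a proper algebraic subset of $\mathcal R^k$. "Almost every" refers to Lebesgue measure on the rewards in $\mathcal R^k$ with positive returns.

One may take $\mathcal R=\mathbb R^E$ when $k\le|E|-|\mathcal S|$ and distinct actions at a state have distinct outcome distributions. Indeed, (R1) is then generic by the dimension of $X$. Each functional in (R2) is nonzero, as is seen from a reward supported on $E_s$ with mean zero under $\pi(s)$ and nonzero mean under $a$.

**Lemma 7.2 (Finite ambiguity classes).** *Call $R$ decisive if every $r_\xi$ has a unique optimal policy. Almost every decisive reward shares an optimal policy with a positive-measure set of inequivalent regular rewards. If $\sigma$ is settled, all its optimal policies are eventually stationary.*

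*Proof.* Let $R$ be decisive, with optimal policies $\pi_\xi$. By compactness of the trajectory space, the gaps of the actions $a\ne\pi_\xi(s)$ are bounded below, uniformly in $\xi$ and over rewards near $R$.

Apply (6) with $n=t$. Beyond some time $T$, all rewards near $R$ have the same unique optimal action at each history $h$, namely $\pi_\xi(s)$ for any $\xi$ extending $h$. This proves the last claim.

Only finitely many deterministic choices remain before time $T$. So a neighborhood of $R$ is covered by finitely many relatively closed sets, each consisting of the rewards for which one particular policy is optimal. Almost every point of the neighborhood lies in such a set of positive measure. Countably many neighborhoods cover the decisive rewards.

Finally, the equivalence class of a regular reward is null. By (4) and (R1), it lies in finitely many proper subspaces of $\mathcal R^k$. □

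**Theorem 7.3 (Dichotomy).** *Assume (H1) and (H2). For almost every $R\in\mathcal R^k$, exactly one of the following holds.*

1. *Every optimal policy is eventually stationary, and $R$ shares an optimal policy with a positive-measure set of inequivalent regular rewards.*
2. *The specification is regular and contested, and no optimal policy is eventually stationary. Each optimal policy determines $\sigma$, up to equivalence, among tie-free specifications with at most $k$ objectives.*

*Proof.* By lemma 7.2, corollary 5.2 and theorem 7.1, it suffices to show that almost every regular specification is settled or contested.

If it is neither, then for some $\pi$, $s$ and $a\ne\pi(s)$,

$$\max_\xi\sum_iw_iA^\pi_{R_i}(s,a)\,\ell_i(x_\xi)^q=0. \tag{11}$$

Adding a constant to $R_1$ preserves all advantages and shifts $\ell_1$. By (R2), the left side of (11) is strictly monotone in that constant. So every line in this direction contains at most one regular solution. Fubini's theorem completes the proof. □

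**Proposition 7.4 (The identifiable case occurs).** *Assume (H1) and $k\ge2$. Regular contested rewards form a nonempty open subset of $\mathcal R^k$. More precisely, any regular reward whose objectives have no common optimal policy becomes contested after a suitable constant is added to each objective.*

*Proof.* Openness holds because each $\pi$ is excluded by a strict inequality. Regular rewards without a common optimal policy exist: if a regular reward has one, negate its second objective.

For such a reward, some strictly positive combination $\sum_i\nu_iR_i$ has two optimal policies. Otherwise the optimum would be constant over the connected set of positive $\nu$, and hence optimal for every $R_i$.

Fix $x\in\Omega$. Add large constants to the objectives so that $w_i\ell_i(x)^q$ is proportional to $\nu_i$. Regularity is preserved. Every $\pi$ that is optimal for $r_x$ now has a tied alternative action. The corresponding linear function (7) is positive at some nearby point of $\Omega^+$. So no $\pi$ is optimal throughout $\Omega$, and lemma 4.1 realizes the relevant returns by trajectories. □

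### 7.3 Nash welfare with two or three objectives

In these cases a switching surface is a hyperplane or a conic, and the proof uses two switches.

**Proposition 7.5 (Few objectives).** *Assume (H1), let $k\in\{2,3\}$, and let $\sigma,\sigma'$ both use $u(z)=(z_1\cdots z_k)^{1/k}$. Let $\sigma$ be regular and $\sigma'$ tie-free. Suppose that at least three policies are each uniquely optimal for some $r_\xi$. If $\sigma$ and $\sigma'$ share an optimal policy, then $\sigma'\cong\sigma$.*

*Proof.* By the connectedness argument of lemma 5.3, some $\pi$ has switches to two different policies $\rho_1,\rho_2$. These switches lie in different hyperplanes.

To see this, suppose both lay in $\{F=0\}$, with $F<0$ on the side of $\pi$. At each state, each $\rho_i$ would use either the action of $\pi$ or an action whose advantage is a multiple of $F$. Then $V^{\rho_1}_{r_x}-V^{\rho_2}_{r_x}$ would be $F(x)$ times a fixed vector. So the two policies could not each be uniquely optimal somewhere in $\{F>0\}$.

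Let $\mathbf a,\mathbf b\in\mathbb R^k$ be the nonproportional advantage vectors of $R$ at the two switches, at states chosen as in proposition 6.3. As in theorem 7.1, the functions (10) vanish on both switches.

For $k=3$, steps 1 and 2 of proposition 6.3 give $\ell'=M\ell$ with $M$ invertible. For $k=2$, step 1 shows that $\beta_1\ell_2'+\beta_2\ell_1'$ is a nonzero multiple of $\mathbf a_1\ell_2+\mathbf a_2\ell_1$. The second switch then gives the same conclusion. In both cases the advantage vectors of $R'$ are $M\mathbf a$ and $M\mathbf b$.

Put $G(y)=\prod_iy_i$ and $G'(y)=G(My)$. The switching equations are $\partial_{\mathbf a}G=0$ and $\partial_{\mathbf a}G'=0$, and likewise for $\mathbf b$. The polynomial $\partial_{\mathbf a}G$ is linear or a nondegenerate quadratic form. Therefore

$$\partial_{\mathbf a}G'=\lambda\,\partial_{\mathbf a}G,\qquad\partial_{\mathbf b}G'=\mu\,\partial_{\mathbf b}G,\qquad\lambda\mu\ne0 .$$

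Moreover $\partial_{\mathbf a}\partial_{\mathbf b}G\ne0$. For $k=3$ this follows from nondegeneracy. For $k=2$ it holds because each of $\mathbf a,\mathbf b$ has entries of opposite signs. Hence $\lambda=\mu$.

For $k=2$, it follows that $G'=\lambda G$. For $k=3$, it follows that $G'=\lambda G+c\,n(y)^3$, where $n$ is a nonzero linear form annihilating $\mathbf a$ and $\mathbf b$.

Suppose $c\ne0$, and consider the singular points of the projective curve $G'=0$. At one with $n(y)\ne0$, Euler's identity gives $G(y)\ne0$. Then all $n_i$ are nonzero and $y\propto(1/n_i)_i$. One with $n(y)=0$ must be a coordinate point at which some $n_i=0$. So there is at most one singular point, or all of them lie on $n=0$. But $G'$ has three noncollinear singular points. Hence $c=0$.

In both cases, unique factorization of $G'=\lambda G$ gives $\ell_i'=c_i\ell_i$ after relabelling. □

## 8 A Reward Distance for Optimal-Policy Regret

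### 8.1 Definition

Let $V_i$ be the value function of the uniformly random policy for $R_i$, and put $J_i=V_i(s_0)>0$. The *canonical form* $\hat\sigma=(\hat R,\hat w,p)$ is given by

$$\hat R_i(e)=\frac{R_i(e)+\gamma\,(V_i(e^+)-J_i)-(V_i(e^-)-J_i)}{J_i},\qquad \hat w_i=\frac{w_iJ_i^p}{\sum_jw_jJ_j^p}. \tag{12}$$

Then $\hat\sigma\cong\sigma$, and each $\hat R_i$ has uniform-policy value function identically $1$. Substituting (4) shows that equivalent specifications have the same canonical form up to relabelling.

For specifications with $k$ objectives, define

$$d(\sigma,\sigma')=\min_{\text{relabellings}}\|\hat\sigma-\hat\sigma'\|_\infty . \tag{13}$$

This is a pseudometric whose zero set is $\cong$. Evaluating it takes one policy evaluation per objective and one bottleneck matching.

For the rest of this section, assume (H1) and (H2). Let $\sigma$ be regular and contested, and let $\mathcal K$ be a compact set of tie-free specifications with $k$ objectives. Constants may depend on the environment, $\sigma$ and $\mathcal K$.

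In the proofs we replace all specifications by their canonical forms and close $\mathcal K$ under relabelling. This preserves the hypotheses and changes regret only by a fixed factor. Fix a switch $(\pi,\rho,W)$, and let $W_0$ be the part of $W$ in the closed ball of half the radius.

### 8.2 Stability of a switch

**Lemma 8.1 (Linear stability).** *There is $c_0>0$ such that every $\sigma'\in\mathcal K$ satisfies*

$$\max_s\max_{x\in W_0}|F_s^{\sigma'}(x)|\ge c_0\,d(\sigma,\sigma').$$

*Proof.* Suppose the ratio of the left side to $d$ tends to zero along a sequence $\sigma_n$. By compactness and proposition 6.3, we may pass to a subsequence and relabel so that $\sigma_n\to\sigma$. We may also assume that $(\sigma_n-\sigma)/\|\sigma_n-\sigma\|_\infty$ tends to a nonzero vector $(\dot R,\dot w,\dot p)$. Each $\dot R_i$ has uniform-policy value function zero, and $\sum_i\dot w_i=0$.

Since $\|\sigma_n-\sigma\|_\infty\ge d(\sigma,\sigma_n)$, the derivative of (10) in this direction vanishes on $W_0$. Fix $s$ with $\rho(s)\ne\pi(s)$, and put $\dot\ell_i(x)=\dot R_i\cdot x$. Then

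$$\sum_i\big(\dot\alpha_i\ell_i^q+q\alpha_i\ell_i^{q-1}\dot\ell_i+\dot p\,\alpha_i\ell_i^q\log\ell_i\big)=0\quad\text{on }W_0,$$

where $\dot\alpha_i$ is the derivative of $w_iA^\pi_{R_i}(s,\rho(s))$.

Differentiate along any $v\in\ker\ell$. Lemma 6.1 gives $\dot\ell_i(v)=0$, so $\dot\ell_i=\sum_jN_{ij}\ell_j$ for some matrix $N$. The identity becomes

$$\sum_i(\dot\alpha_i+q\alpha_iN_{ii})\,\omega_i+q\sum_{i\ne j}\alpha_iN_{ij}\,\omega_i^{1-\theta}\omega_j^\theta+\dot p\,\theta\sum_i\alpha_i\omega_i\log\omega_i=0. \tag{14}$$

Continue it to the chart $P^+$ of section 6.2. There it reads

$$\omega_1^\theta\,\Gamma=g+O(|\omega_1\log\omega_1|),\qquad\Gamma=\sum_{i\ne1}\alpha_iN_{i1}\omega_i^{1-\theta},$$

with $\Gamma$ and $g$ holomorphic on $P$. Since $\theta<0$, $\Gamma$ vanishes on $\{\omega_1=0\}$. For $k\ge4$, lemma 6.1 gives $N_{i1}=0$ for $i\ne1$.

For $k=3$, suppose $(N_{21},N_{31})\ne0$. Then both entries are nonzero, and for fixed $\omega_2$ the function $\Gamma$ has a simple zero at $\omega_1=0$. So the left side has size $\asymp|\omega_1|^{1+\theta}$. The right side either has a nonzero limit or is $O(|\omega_1\log\omega_1|)$. The first possibility forces $\theta=-1$, which (H2) excludes. The second is impossible because $\theta<0$.

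By symmetry, $N$ is diagonal. Evaluating $\dot\ell_i=N_{ii}\ell_i$ at the mean occupancy of the uniform policy gives $N_{ii}=0$. Thus $\dot R_i$ is a potential reward with zero value function, so $\dot R_i=0$.

Applying $\partial_1\partial_2$ to (14), as in lemma 6.1, now gives $\dot p=0$. Then $\dot\alpha$ is proportional to $\alpha$, so $\dot w$ is proportional to $w$. Since $\sum_i\dot w_i=0$, we get $\dot w=0$. The limiting direction is zero, a contradiction. □

**Lemma 8.2 (Witness history).** *There is $c>0$ with the following property. For every $\sigma'\in\mathcal K$ with $d=d(\sigma,\sigma')>0$, there is a history $h$ of length $t$ such that $\gamma^t\ge cd$, and every $\sigma'$-optimal action $a$ at $h$ has $\Delta_\sigma(h,a)\ge c\gamma^td$.*

*Proof.* For a scalar reward $r$, put $\mathcal E_r(\pi)=\max_s\delta_r(s,\pi(s))$. The standard bound $\|V_r^*-V_r^\pi\|_\infty\le\mathcal E_r(\pi)/(1-\gamma)$ gives

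$$|A_r^\pi(s,\rho(s))|\le\mathcal E_r(\rho)+\mathcal E_r(\pi)/(1-\gamma).$$

By lemma 8.1, there are $x\in W_0$ and $\pi_*\in\{\pi,\rho\}$ with $\mathcal E_{r_x'}(\pi_*)\ge c_1d$, where $c_1=(1-\gamma)c_0/2$.

Move $x$ perpendicularly to $W$, by distance $\epsilon d$, to a point $x_1$ on the side of $\pi_*$. The function $\mathcal E_{r'_x}(\pi_*)$ is uniformly Lipschitz in $x$, and $d$ is bounded on $\mathcal K$. So for a small fixed $\epsilon$ we have $x_1\in B$ and, at some state $s$,

$$\delta_{r'_{x_1}}(s,\pi_*(s))\ge c_1d/2. \tag{15}$$

For $a\ne\pi_*(s)$, the true gap on this side of $W$ is the linear function $-A^{\pi_*}_{r_x}(s,a)$. It is either a positive multiple of the distance to $W$ or nonzero on the closure of $B$. Hence

$$\delta_{r_{x_1}}(s,a)\ge c_2d\qquad(a\ne\pi_*(s)). \tag{16}$$

Rescale $x_1$ into $\Omega$, and use lemma 4.1 to realize both of its returns by one trajectory $\xi$. Rescaling changes (15) and (16) by factors bounded above and below.

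Choose $c_3>0$ small enough that $c_3d<1$ on $\mathcal K$. Let $n$ be least with $\gamma^n\le c_3d$, and put $h=h_n(\xi,s)$. Its length $t$ satisfies $\gamma^t\ge\gamma^{D+1}c_3d$. The error in (6) is at most $Cc_3\gamma^{-D}\gamma^td$.

For sufficiently small $c_3$, (15) therefore shows that $\pi_*(s)$ is not $\sigma'$-optimal at $h$. By (16), every other action has true gap at least $c\gamma^td$. □

### 8.3 Two-sided regret bound

Assume now that the environment is fully supported. Put

$$\tau_{\min}=\min_{s,\,a,\,e\in E_s}\tau(e\mid s,a),\qquad\kappa=\frac{\log\tau_{\min}}{\log\gamma}.$$

**Theorem 8.3 (Regret of the optimized proxy).** *Let the environment be fully supported, and assume (H1) and (H2). Let $\sigma$ be regular and contested, and let $\mathcal K$ be a compact set of tie-free $k$-objective specifications. There are $c,C>0$ such that, for every $\sigma'\in\mathcal K$ and every $\sigma'$-optimal policy $\varphi$,*

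$$c\,d(\sigma,\sigma')^{2+\kappa}\ \le\ \operatorname{Reg}_\sigma(\varphi)\ \le\ C\,d(\sigma,\sigma'). \tag{17}$$

*Proof.* The utility is smooth in the specification, so $\sup_\xi|U_{\hat\sigma}(\xi)-U_{\hat\sigma'}(\xi)|\le C'd$. Optimality of $\varphi$ for $\sigma'$ then bounds its regret by $2C'd$.

Every policy reaches the witness history of lemma 8.2 with probability at least $\tau_{\min}^t=(\gamma^t)^\kappa$. By (3), the regret is at least $(\gamma^t)^\kappa\cdot c\gamma^td\ge c^{2+\kappa}d^{2+\kappa}$. □

No such lower bound holds for scalar expected return. If the true reward has a unique optimal policy, every sufficiently close proxy has zero regret at its optimum.

**Corollary 8.4 (Finitely many demonstrations).** *Under the hypotheses of theorem 8.3, record the actions and outcomes of the first $T+1$ steps in $N$ independent runs of a $\sigma$-optimal policy. Suppose that*

$$N\ge\tau_{\min}^{-T}\log\big(\tau_{\min}^{-T}/\beta\big).$$

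*With probability at least $1-\beta$, every $\sigma'\in\mathcal K$ for which all recorded actions are optimal satisfies $d(\sigma,\sigma')\le C\gamma^T$. Distance $\varepsilon$ therefore needs only $O(\varepsilon^{-\kappa}\log(1/(\varepsilon\beta)))$ runs of length $O(\log(1/\varepsilon))$.*

*Proof.* Each history of length $T$ has probability at least $\tau_{\min}^T$, so there are at most $\tau_{\min}^{-T}$ of them. By a union bound, all are observed with probability at least $1-\beta$.

At a witness history no action is optimal for both specifications. So the witness of a consistent $\sigma'$ with $d>0$ has length $t>T$. Lemma 8.2 gives $cd\le\gamma^t\le\gamma^T$. □

## 9 Counterexample Ledger

**One objective, or linear welfare.** If $k=1$, or if $p=1$ is allowed, all the rewards $r_\xi$ are positive multiples of one scalar reward. Generically it has a unique optimal policy, and the argument of lemma 7.2 applies.

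**SER.** Let $x^*$ be the mean occupancy of a policy maximizing $u(\mathbb E\,\ell)$, and put $g=\nabla u(\ell(x^*))$. Perturb $R$ by any small $N$ with $N_i\cdot x^*=0$ for all $i$ and $\sum_ig_iN_i=0$. The first-order optimality condition is unchanged, so by concavity the policy remains optimal. These perturbations span a space of dimension $(k-1)(|E|-1)$.

**Small discount.** Suppose $\gamma\max_s|E_s|<1$. The trajectory occupancies are covered by $(\max_s|E_s|)^t$ balls of radius $O(\gamma^t)$, so they have zero one-dimensional Hausdorff measure.

For a regular reward, the constant that must be added to $R_1$ to make (7) vanish at $x$ is a locally Lipschitz function of $x$, where it exists. Almost every constant therefore avoids all ties on trajectories. By Fubini, almost every reward is decisive, and lemma 7.2 rules out identification. Some horizon condition is thus necessary.

**Maximin.** Let $u=\min_iz_i$. Suppose an outcome $e$ can arise only from an action that a given optimal policy never chooses. Subtract the same small amount from every coordinate of $R(e)$. After any history this lowers that policy's value by a constant and every other policy's value by at least as much. The policy remains optimal.

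## 10 Limitations and Open Problems

### 10.1 Limitations

The environment and discount are known, and the agent is exactly optimal. Without full support, theorem 7.1 needs the policy at all feasible histories, including those it would not itself reach. Proxies with ties or with more than $k$ objectives are not covered.

The exponent $\kappa$ grows linearly with the effective horizon, and the constants in section 8 come from compactness. Corollary 8.4 is a statistical statement and gives no efficient way to find a consistent specification.

### 10.2 Open problems

**Open Problem 10.1 (Sharp exponent).** Determine the best exponent in (17). The proof uses a single witness history and ignores the mass of all the others.

**Open Problem 10.2 (Two objectives).** For $k=2$ and unknown $p$, determine how many switches suffice for identification.

**Open Problem 10.3 (Other utilities).** Characterize the smooth welfare functions whose switching surfaces are rigid.

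## Conclusion

Nonlinear welfare makes an optimal policy depend on accrued return, and this dependence records the reward. For power means under (H1) and (H2), a policy that never becomes stationary generically determines the specification among tie-free alternatives with at most as many objectives. Under full support, every inequivalent proxy in that class loses utility when optimized. On compact families, the loss is at least a power of a closed-form reward distance.
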